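\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\dS}{\delta_{\mathrm S}}
\newcommand{\dF}{\delta_{\mathrm F}}

\title[Optimal pathwise cost for finite-sum SDEs]{On the Optimal Cost of Pathwise Approximation of Dissipative SDEs with Finite-Sum Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

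\begin{abstract}
Majka, Nagapetyan, Szpruch, Wu and Zhuang compare Stochastic Gradient Langevin Dynamics (SGLD) with the Euler--Maruyama method through the cost of following one solution of an SDE to root-mean-square accuracy $\eps$. The drift is an average of $m$ Lipschitz, dissipative components, the average has bounded second derivatives, and the noise level is $m^{-1/2}$. For this class we determine, up to constants in each fixed dimension $d$, the least worst-case expected number of component evaluations that any randomised algorithm needs for such pathwise accuracy. At time one, and for the worst terminal time, it is of order $\eps^{-2}$, $(m/\eps)^{2/3}$, $m\eps^{-2/5}$ and, if $d\ge3$, $m^{1/3}\eps^{-2/3}$, in four regimes separated by $m=\eps^{-2},\eps^{-4/5},\eps^{-2/5}$. The last regime has a logarithmic correction for $d=2$ and is absent for $d=1$. Thus the SGLD bound $\eps^{-2}$ is optimal exactly when $m\gtrsim\eps^{-2}$. Algorithms that only evaluate the full drift attain the optimum exactly when $m\lesssim\eps^{-4/5}$. We also find the optimal cost after a logarithmic burn-in, and treat averages with any number $r\ge2$ of derivatives. The lower bounds let the algorithm see the whole Brownian path, and they hold for gradient drifts when $d\ne2$.
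\end{abstract}

\maketitle

\section{Introduction}

Stochastic Gradient Langevin Dynamics (SGLD) \cite{WT} simulates a diffusion whose drift is an average of $m$ terms, while evaluating only a few of these terms at each step. Whether this saves work, once the extra noise has been paid for, has been examined repeatedly \cite{truecost,PSZ}.

Majka, Nagapetyan, Szpruch, Wu and Zhuang \cite{MNSWZ} recently studied the question for the equation
\begin{equation}\label{sde}
\mathrm dX_t=a(X_t)\dd t+\beta\dd W_t,\qquad a=\frac1m\sum_{i=1}^m b_i,\qquad \beta=m^{-1/2},
\end{equation}
where each $b_i$ is Lipschitz and dissipative, and $a$ has bounded second derivatives. They estimate an expectation under the invariant measure by averaging independent paths of either SGLD or the Euler--Maruyama (EM) scheme. In their analysis both schemes need the same order of paths, and the endpoint $\widehat X$ of each path is made to satisfy
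\begin{equation}\label{strong}
\E|X_T-\widehat X|^2\le\eps^2
\end{equation}
up to a constant, where $X$ and $\widehat X$ share their Brownian motion. Their comparison is therefore a comparison of the costs of achieving \eqref{strong}. By \cite[Theorems 4.5 and 4.11]{MNSWZ}, these costs are $O(m\eps^{-1})$ evaluations per unit time for EM and $O(\eps^{-2})$ for SGLD with small batches. The two bounds cross at $m\asymp\eps^{-1}$.

These are upper bounds for two particular schemes. In this paper we determine how many evaluations \eqref{strong} requires when every randomised algorithm is allowed. The answer is sharp up to constants, jointly in $m$ and $\eps$, in each fixed dimension. For example, at $m=\eps^{-1}$, where both bounds of \cite{MNSWZ} equal $\eps^{-2}$, the optimal cost is of order $\eps^{-4/3}$ at time one and $\eps^{-1}$ after burn-in.

One geometric quantity governs the problem. Divide $\R^d$ into cells of side $\rho$, and let $N$ be the typical number of cells that the solution visits in unit time. We show that the best error available at cost $mN$ is of order
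\[
\frac{\min\{\rho^2,\ \rho\,m^{-1/2}\}}{\sqrt N}.
\]
The first term of the minimum comes from the smoothness of the average, and the second from subsampling the rougher components. The count $N$ is that of a smooth curve at coarse scales and that of a Brownian path at fine scales. These two alternatives produce the regimes in our theorems.

\subsection*{Comparison to earlier work}

For ordinary differential equations with $C^r$ right-hand side, the optimal randomised error from $n$ evaluations is of order $n^{-r-1/2}$ \cite{Kac,HM}. For underdamped Langevin dynamics with Lipschitz gradient it is of order $n^{-3/2}$ \cite{CLW}. The closest result to ours is due to Hu, Huang and Huang \cite{HHH}, who found the pathwise complexity $m+d^{1/3}(m/\eps)^{2/3}$ for underdamped dynamics with a finite-sum potential. The exponents in our two middle regimes are those of these works. There, the drift is evaluated along a differentiable curve and the average is no smoother than its components. Hence neither the transition from subsampling to full evaluations nor our dimension-dependent regime occurs. Classical lower bounds for SDEs \cite{CC} count evaluations of the Brownian motion, which we give away for free. Subsampled Euler schemes for drifts in integral form are analysed in \cite{PS}.

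Our results concern the pathwise criterion \eqref{strong}. They give no lower bound for sampling from the invariant measure or integrating against it. For those tasks other couplings give better bounds for SGLD \cite{PW}, and oracle lower bounds for sampling are proved in \cite{CBL,CCDR,OW}.

Several ingredients of the proofs are known. Our algorithm tabulates the drift on demand, as in \cite{Pope,CMPS}. It removes the interpolation error by unbiased sampling, as in \cite{Bak,HM} and in control-variate versions of SGLD \cite{Dubey,Baker}. The distinction between $d=1$, $d=2$ and $d\ge3$ is the one found in \cite{DE} for the range of a random walk. The lower bound builds on Bakhvalov's method of random signs \cite{Bak} and on the coin-bias argument for finite sums, see for instance \cite{Arj}.

\subsection*{Paper structure}
Section \ref{sec:main} describes the model and the schemes, and states the results. Section \ref{sec:proofs} contains the upper and lower bounds and the proofs of the main theorems. The auxiliary estimates for the exact solution are proved in Appendix \ref{app}.

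\section{Main results}\label{sec:main}

\subsection{Preliminaries and assumptions}

Fix integers $d\ge1$ and $r\ge2$, and constants $0<K<L$ and $M>0$. We consider \eqref{sde} in $\R^d$ with $X_0=0$. Let $\mathcal B_m$ be the set of families $(b_1,\dots,b_m)$ satisfying the following two conditions.

\begin{assumption}[Components]\label{a1}
For all $i$ and all $x,y\in\R^d$,
\[
|b_i(x)-b_i(y)|\le L|x-y|,\quad \langle x-y,b_i(x)-b_i(y)\rangle\le-K|x-y|^2,\quad |b_i(0)|\le M.
\]
\end{assumption}

\begin{assumption}[Average]\label{a2}
The drift $a$ is of class $C^r$, and its partial derivatives of orders $2,\dots,r$ are bounded by $M$.
\end{assumption}

For $r=2$ these are the assumptions of \cite{MNSWZ}, together with a bound on $\max_i|b_i(0)|$, a quantity on which the constants of that paper depend.

Throughout, $C,c>0$ and the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,r,K,L,M$. We use three standard consequences of dissipativity. The drift has a unique zero $x_*$, and $|x-x_*|\le|a(x)|/K$. Two solutions driven by the same Brownian motion satisfy
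\begin{equation}\label{contr}
|X_t-X_t'|\le e^{-Kt}|X_0-X_0'|.
\end{equation}
Finally, $\E|X_t-x_*|^2\le e^{-2Kt}|x_*|^2+d\beta^2/(2K)$.

An \emph{algorithm} is given all the parameters, the entire path $W$ and an independent random seed. It chooses pairs $(i,x)$ one after another, measurably in terms of what it has seen, and receives $b_i(x)$ at unit cost. It then stops and returns $\widehat X$. We define $\Cost_T(\eps,m)$ as the infimum of the worst-case expected cost on $\mathcal B_m$, over all algorithms that satisfy \eqref{strong} on the whole of $\mathcal B_m$. We define $\Cost^{\full}_T(\eps,m)$ in the same way for \emph{full-drift algorithms}, which can only evaluate $a$, at cost $m$ per evaluation.

\subsection{Numerical schemes}

Our upper bounds use Euler schemes
\begin{equation}\label{euler}
Y_{n+1}=Y_n+h\,\hat b_n(Y_n)+\beta(W_{t_{n+1}}-W_{t_n}),\qquad t_{n+1}=t_n+h,
\end{equation}
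where $\hat b_n$ is an unbiased estimator of $a$. We write $(\theta_n)$ for the EM scheme, in which $\hat b_n=a$.

A \emph{grid of mesh $\rho$} is a translate of the partition of $\R^d$ into the \emph{cells} $\rho j+[0,\rho)^d$, $j\in\mathbb Z^d$. On each cell, let $\tilde b_i$ be the tensor-product Lagrange interpolant of $b_i$, of degree $r-1$ in each variable, at $r^d$ equally spaced nodes. The average $\tilde a$ of the $\tilde b_i$ is the interpolant of $a$. By Taylor's theorem,
\begin{equation}\label{interp}
|b_i-\tilde b_i|\lesssim\rho,\qquad |a-\tilde a|\lesssim\rho^r .
\end{equation}
Let $U_n$ be uniform on $\{1,\dots,m\}$ and let $B_n$ be Bernoulli with mean $\lambda h\le1$, all independent of each other and of $W$. We consider three estimators:
\begin{align*}
\text{(S)}\quad&\hat b_n=b_{U_n} &&\text{SGLD with batch size one},\\
\text{(TS)}\quad&\hat b_n=\tilde a+\frac{B_n}{\lambda h}\,(b_{U_n}-\tilde b_{U_n}) &&\text{table with subsampled corrections},\\
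\text{(TF)}\quad&\hat b_n=\tilde a+\frac{B_n}{\lambda h}\,(a-\tilde a) &&\text{table with full corrections}.
\end{align*}
The interpolants on a cell are computed, at cost $r^dm$, when the chain first enters it. They are stored for later visits. Apart from this, the tabulated schemes evaluate the drift only when $B_n=1$. Scheme (TF) is a full-drift algorithm.

\subsection{Results on computational cost}

Put $\alpha=4(r-1)/(2r+1)$, and for $w\ge1$ let
\[
\Gamma_d(w)=\begin{cases}
w^{2/(2r+1)},& d=1,\\
w^{2/(r+1)}(1+\log w)^{-r/(r+1)},& d=2,\\
w^{2/(r+1)},& d\ge3.
\end{cases}
\]

\begin{theorem}[Optimal cost, uniformly in time]\label{thm1}
Consider the class $\mathcal B_m$ defined by Assumptions \ref{a1} and \ref{a2}. For all $m\ge1$ and $0<\eps\le c$,
\[
\Cost_1(\eps,m)\asymp\sup_{T>0}\Cost_T(\eps,m)\asymp\Psi(\eps),
\]
where
\begin{equation}\label{Psi}
\Psi(\eps)=\begin{cases}
\eps^{-2},&\text{if } m\ge\eps^{-2},\\[.5ex]
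(m/\eps)^{2/3},&\text{if } \eps^{-\alpha}\le m\le\eps^{-2},\\[.5ex]
m\,\eps^{-2/(2r+1)},&\text{if } \eps^{-2/(2r+1)}\le m\le\eps^{-\alpha},\\[.5ex]
m^2\,\Gamma_d\bigl(m^{-r-1/2}\eps^{-1}\bigr),&\text{if } m\le\eps^{-2/(2r+1)}.
\end{cases}
\end{equation}
The same holds for $\Cost^{\full}$ with $\Psi$ replaced by $\Psi^{\full}$, which is given by the third line for all $m\ge\eps^{-2/(2r+1)}$ and by the fourth line otherwise.
\end{theorem}

The estimators of \cite{MNSWZ} use terminal times of order $\log(1/\eps)$. By then the initial transient has been forgotten, and the problem can be easier.

\begin{theorem}[Optimal cost after burn-in]\label{thm2}
Consider the same class. For all $m\ge1$, $0<\eps\le c$ and $T\ge K^{-1}\log\bigl(2(M+1)/(K\eps)\bigr)$,
\[
\Cost_T(\eps,m)\asymp\begin{cases}
\eps^{-2},&\text{if } m\ge\eps^{-2},\\[.5ex]
m,&\text{if } \eps^{-2/r}\le m\le\eps^{-2},\\[.5ex]
m\,\Gamma_d\bigl(m^{-r/2}\eps^{-1}\bigr),&\text{if } m\le\eps^{-2/r}.
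\end{cases}
\]
\end{theorem}

\begin{remark}[Scope of the lower bounds]\label{rem:scope}
The hard instances have infinitely differentiable components, and the lower bounds persist if a query returns all derivatives of $b_i$ at $x$. When $d\ne2$ these components are gradients, so both theorems also hold for the Langevin subclass of $\mathcal B_m$. We make no such claim for $d=2$.
\end{remark}

\begin{remark}[How far the known bounds can be improved]
Table \ref{tab} displays the case $r=2$, $d\ge3$. The SGLD bound $\eps^{-2}$ is of optimal order exactly when $m\gtrsim\eps^{-2}$. The EM bound $m\eps^{-1}$ always exceeds the optimum by a factor of order at least $\eps^{-1/3}$.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
data size & \cite{MNSWZ}, per unit time & Theorem \ref{thm1} & Theorem \ref{thm2}\\
\midrule
$\eps^{-2}\le m$ & $\eps^{-2}$ & $\eps^{-2}$ & $\eps^{-2}$\\
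$\eps^{-1}\le m\le\eps^{-2}$ & $\eps^{-2}$ & $m^{2/3}\eps^{-2/3}$ & $m$\\
$\eps^{-4/5}\le m\le\eps^{-1}$ & $m\eps^{-1}$ & $m^{2/3}\eps^{-2/3}$ & $m^{1/3}\eps^{-2/3}$\\
$\eps^{-2/5}\le m\le\eps^{-4/5}$ & $m\eps^{-1}$ & $m\eps^{-2/5}$ & $m^{1/3}\eps^{-2/3}$\\
$m\le\eps^{-2/5}$ & $m\eps^{-1}$ & $m^{1/3}\eps^{-2/3}$ & $m^{1/3}\eps^{-2/3}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Cost of one path for $r=2$ and $d\ge3$.}\label{tab}
\end{table}

\begin{remark}[When subsampling is needed]
In Theorem \ref{thm1}, the ratio $\Psi^{\full}/\Psi$ equals $1$ for $m\le\eps^{-\alpha}$ and is at least $(m\eps^{\alpha})^{1/3}$ otherwise. For $r=2$, access to individual components therefore starts to pay at $m\asymp\eps^{-4/5}$. This lies inside the region $m<\eps^{-1}$, where the bounds of \cite{MNSWZ} favour EM over small-batch SGLD.
\end{remark}

\begin{remark}[A single drift]
For $m=1$ we obtain the least strong error at time one that is achievable with $n$ drift evaluations on average and complete knowledge of $W$. It is of order $n^{-r-1/2}$ for $d=1$, of order $n^{-(r+1)/2}(\log n)^{-r/2}$ for $d=2$, and of order $n^{-(r+1)/2}$ for every $d\ge3$.
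\end{remark}

\section{Theoretical analysis and proofs}\label{sec:proofs}

\subsection{Properties of the exact solution}\label{sec:exact}

The four lemmas of this subsection are proved in Appendix \ref{app}.

Set $g_d(u)=u$ if $d=1$ or $0<u\le1$. For $u\ge1$, set $g_2(u)=u^2/(1+\log u)$, and $g_d(u)=u^2$ if $d\ge3$. For a mesh $\rho>0$ and a speed $V\ge\beta$, define
\[
N(\rho,V)=\max\Bigl\{1,\ \frac{V^2}{\beta^2}\,g_d\Bigl(\frac{\beta^2}{V\rho}\Bigr)\Bigr\}.
\]
The function $g_d(u)/u$ is non-decreasing and $g_d(u)/u^2$ is non-increasing. Hence $N$ is non-increasing in $\rho$ and non-decreasing in $V$, and for $A\ge1$,
\begin{equation}\label{Nprop}
N(\rho,AV)\le A\,N(\rho,V),\qquad N(\rho,V)\le A^2N(A\rho,V).
\end{equation}
Moreover $N(\rho,V)\ge\max\{1,V/\rho\}$, with equality when $\rho\ge\beta^2/V$.

Write $V_y=\beta+|a(y)|$, and let $X^y$ be the solution of \eqref{sde} started at $y$. Let $\kappa=(K+L)/2$, fix a unit vector $\mathbf e$, and define the linear reference drift
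\[
a_0(x)=-\kappa x+v\mathbf e,\qquad v\in\{0,M/2\}.
\]

\begin{lemma}[Time spent near the starting point]\label{lem:return}
For all $y\in\R^d$ and $\rho>0$,
\[
\E\int_0^{1/2}\one\{|X_t^y-y|\le\rho\}\dd t\gtrsim \frac1{N(\rho,V_y)}.
\]
If $a=a_0$, the reverse inequality also holds, even with the integral taken over $[0,1]$.
\end{lemma}

\begin{lemma}[Number of visited cells]\label{lem:range}
For any grid of mesh $\rho$, the expected number of cells visited by $(X_t^y)_{t\le1}$ is at most $CN(\rho,V_y)$.
\end{lemma}

The next statement is the usual strong order one of EM, with its dependence on the starting point made explicit.

\begin{lemma}\label{lem:em}
If $\theta_0=y$, then $\E|\theta_n-X^y_{nh}|^2\lesssim h^2V_y^2$ whenever $nh\le1$.
\end{lemma}

The lower bounds use two configurations, one for each theorem:
\begin{equation}\label{config}
v=M/2,\ T=1,\ V=1\qquad\text{or}\qquad v=0,\ T\ge1,\ V=\beta .
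\end{equation}
Let $\bar X$ solve \eqref{sde} with drift $a_0$ and $\bar X_0=0$. Define two random measures $\mu\le\nu$, which depend only on $W$, by
\[
\mu(D)=\int_0^Te^{-\kappa(T-t)}\one\{\bar X_t\in D\}\dd t,\qquad
\nu(D)=\int_0^Te^{-K(T-t)}\one\{\bar X_t\in D\}\dd t.
\]

\begin{lemma}[Occupation measures]\label{lem:occ}
In both configurations, for every $\rho>0$, every grid $(Q_j)$ of mesh $\rho$ and $p\in\{2,3\}$,
\[
\E\sum_j\nu(Q_j)^p\lesssim N(\rho,V)^{1-p},\qquad
\E\,(\mu\otimes\mu)\{|x-y|\le\rho\}\gtrsim N(\rho,V)^{-1}.
\]
\end{lemma}

\subsection{Analysis of the tabulated schemes}

Let $V\in\{1,\beta\}$ and $0<\rho\le V$. Write $N=N(\rho,V)$ and
\[
\dS(\rho)=\frac{\beta\rho}{\sqrt N},\qquad \dF(\rho)=\frac{\rho^r}{\sqrt N},\qquad \delta_*(\rho)=\min\{\dS(\rho),\dF(\rho)\}.
\]
These functions are continuous and strictly increasing, and are bounded by $\rho$. Put $h_0=\min\{1/2,K/(3L^2)\}$. We say that a scheme is run \emph{with tolerance $\delta$} in the following cases:
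\begin{itemize}
\item[(S)] $V=1$, $\delta\le1$ and $h\le\min\{\delta^2,h_0\}$;
\item[(TS)] $\delta=\dS(\rho)$, $\lambda=mN$ and $h\le\min\{\delta,1/\lambda,h_0\}$;
\item[(TF)] $\delta=\dF(\rho)$, $\lambda=N$ and $h\le\min\{\delta,1/\lambda,h_0\}$.
\end{itemize}
In each case $h$ is the largest admissible step that divides the time interval.

\begin{proposition}\label{prop:up}
Let $C_1$ be a sufficiently large constant. Run one of the three schemes with tolerance $\delta$ on an interval of length at most one. Suppose that its starting point $y$ is independent of the randomness used on this interval, and that $\E|y-x_*|^2\le C_1V^2$. Then all iterates satisfy this moment bound, and the last iterate is within $C\delta$, in $L^2$, of the exact solution started at $y$. The expected cost is at most $C\delta^{-2}$ for \textup{(S)} and at most $CmN$ for \textup{(TS)} and \textup{(TF)}. Here $C$ may depend on $C_1$.
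\end{proposition}

\begin{proof}
The variables $\Delta_n=h(\hat b_n-a)(Y_n)$ are martingale differences. For the tabulated schemes, \eqref{interp} gives $\E|\Delta_n|^2\lesssim h\delta^2$. For (S) we have $\E|\Delta_n|^2\le h^2(C+2L^2\E|Y_n-x_*|^2)$. Since $\delta\le V$, $\beta\le V$ and $h\le h_0$, in all cases
\[
\E|Y_{n+1}-x_*|^2\le(1-Kh)\,\E|Y_n-x_*|^2+ChV^2,
\]
with $C$ independent of $C_1$. This proves the moment bound, and then $\E|\Delta_n|^2\lesssim h\delta^2$ for (S) as well.

Let $\theta_0=y$. The discrete Gronwall inequality gives
\begin{equation}\label{gron}
\max_n|Y_n-\theta_n|\le e^L\max_n\Bigl|\sum_{l<n}\Delta_l\Bigr|.
\end{equation}
By Doob's inequality, the right-hand side is $O(\delta)$ in $L^2$. Since $\E V_y^2\lesssim V^2$ and $h\le\delta$, Lemma \ref{lem:em} completes the error bound.

The cost of (S) is its number of steps. For the tabulated schemes, the number of corrections $\Pi=\sum_nB_n$ has mean at most $\lambda$, so the corrections cost at most $mN$ on average. It remains to count the tabulated cells.

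Each $\theta_n$ either lies in or next to a cell visited by the exact solution, or is at distance more than $\rho$ from the exact solution at time $t_n$. By Lemmas \ref{lem:range} and \ref{lem:em}, Chebyshev's inequality and \eqref{Nprop}, the expected number of cells visited by $(\theta_n)$ is therefore at most
\[
C\,\E N(\rho,V_y)+\frac Ch\cdot\frac{h^2\,\E V_y^2}{\rho^2}\lesssim N+\frac{V^2}{\rho}\lesssim N,
\]
where we used $h\le\rho$. By \eqref{gron} and \eqref{interp}, $\max_n|Y_n-\theta_n|\lesssim\rho(1+\Pi/\lambda)$. So $(Y_n)$ visits at most $C(1+\Pi/\lambda)^d$ times as many cells as $(\theta_n)$. The binomial variable $\Pi$ is independent of $(\theta_n)$, and $\E(1+\Pi/\lambda)^d\lesssim1$ because $\lambda\ge1$. Hence the table costs $O(mN)$ on average.
\end{proof}

\subsection{Analysis of arbitrary algorithms}

We first show that a sign can be stored in the mean of $m$ numbers in such a way that, with probability one half, the first $q$ of them carry no information about it.

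\begin{lemma}\label{lem:hide}
Let $0<\gamma\le1$, and let $0\le q\le m/2$ be an integer with $4\pi\gamma\sqrt q\le1$. There exist a uniform sign $\sigma\in\{\pm1\}$, a fair coin $H\in\{0,1\}$ independent of $\sigma$, and a random vector $\xi\in[-3,3]^m$ such that:
\begin{enumerate}
\item[(i)] $\frac1m\sum_i\xi_i=\gamma\sigma$;
\item[(ii)] given $\sigma$, the vector $\xi$ is exchangeable;
\item[(iii)] given $H=1$, the vector $(\xi_1,\dots,\xi_q)$ is independent of $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta_1,\dots,\zeta_m$ be i.i.d.\ with density $f(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and independent of $\sigma$. Put $\xi_i=\gamma\sigma+\zeta_i-\frac1m\sum_l\zeta_l$. Then (i) and (ii) hold.

Let $P_\pm$ be the law of $(\xi_1,\dots,\xi_q)$ given $\sigma=\pm1$. Adding $t=2\gamma/(1-q/m)\le4\gamma$ to each of $\zeta_1,\dots,\zeta_q$ turns $P_-$ into $P_+$. We have $\|\sqrt{f(\cdot-t)}-\sqrt f\|_{L^2}\le\pi t/2$, and the squared Hellinger distance is subadditive over products. So the total variation distance between $P_+$ and $P_-$ is at most $2\pi\gamma\sqrt q\le1/2$. Consequently $P_\pm=\frac12P_0+\frac12P'_\pm$ for some probability measures $P_0$ and $P'_\pm$. Let $H$ indicate the first term of this mixture.
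\end{proof}

Below, the target $X_T$ depends on $\xi$ only through $\sigma$, and each query reveals one entry of $\xi$. By (ii), the joint law of $\sigma$ and the run of an algorithm is unchanged if we answer with $\xi_l$ when the $l$-th distinct index is requested. We always use this convention.

\begin{proposition}\label{prop:mean}
For $T\ge1$ and $\eps\le c$, we have $\Cost_T(\eps,m)\gtrsim\min\{m,\eps^{-2}\}$.
\end{proposition}

\begin{proof}
Take $b_i(x)=-\kappa x+(M/3)\xi_i\mathbf e$, with $\xi$ from Lemma \ref{lem:hide} and $q=\lfloor\min\{m/2,(4\pi\gamma)^{-2}\}\rfloor$. Then $X_T$ is a function of $W$ plus $\sigma\gamma M(1-e^{-\kappa T})\mathbf e/(3\kappa)$. Choose $\gamma=C\eps$ so that this last vector has length at least $4\eps$.

Suppose that the expected cost is at most $(q+1)/4$. With probability at least $1/4$, we have $H=1$ and at most $q$ queries are made. Conditionally on this event, $\sigma$ is uniform and independent of $(W,\widehat X)$. The mean square error is thus at least $4\eps^2$, which contradicts \eqref{strong}.
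\end{proof}

For higher accuracy we hide one sign in each cell. Fix a smooth function $\psi\ge0$ supported in $[-\frac14,\frac14]^d$, with $\int\psi=1$, and put
\[
\phi=\psi\,\mathbf e\quad\text{if }d\le2,\qquad \phi=\nabla\psi\quad\text{if }d\ge3.
\]
For a grid of mesh $\rho$ with cells $Q_j$ centred at $x_j$, let $\phi_j(x)=\phi((x-x_j)/\rho)$ and $\mu(\phi_j)=\int\phi_j\dd\mu$. The next lemma shows that these bumps act on the path, even when they have mean zero.

\begin{lemma}\label{lem:energy}
In both configurations \eqref{config}, for every $\rho>0$ there is a deterministic grid of mesh $\rho$ with $\E\sum_j|\mu(\phi_j)|^2\gtrsim1/N(\rho,V)$.
\end{lemma}

\begin{proof}
For a function $F\ge0$, write $I[F]=(2\pi)^{-d}\rho^d\,\E\int F(\rho\omega)|\hat\mu(\omega)|^2\dd\omega$. By Plancherel's theorem, the average of $\E\sum_j|\mu(\phi_j)|^2$ over all translates of the grid equals $I[|\hat\phi|^2]$. It suffices to bound this from below.

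Let $F(\omega)=\prod_{l=1}^d(1-d|\omega_l|)_+$. Its inverse Fourier transform is a product of Fej\'er kernels, so it is non-negative and bounded below on the unit ball. By Lemma \ref{lem:occ}, $I[F]\gtrsim1/N(\rho,V)$. On the support of $F$ we have $|\hat\psi|\ge\cos(1/4)>1/2$. If $d\le2$, this gives $F\le4|\hat\phi|^2$, and we are done.

If $d\ge3$, then for every $A\ge1$,
\[
F(\omega)\le4A^2|\hat\phi(\omega)|^2+e^{1-A^2|\omega|^2}.
\]
Let $(Q_j')$ be a grid of mesh $A\rho$. By Lemma \ref{lem:occ} and \eqref{Nprop},
\begin{align*}
I\bigl[e^{-A^2|\cdot|^2}\bigr]&=(4\pi A^2)^{-d/2}\,\E\iint e^{-|x-y|^2/(4A^2\rho^2)}\mu(\mathrm dx)\mu(\mathrm dy)\\
&\lesssim A^{-d}\,\E\sum_j\mu(Q_j')^2\lesssim\frac{A^{2-d}}{N(\rho,V)}.
\end{align*}
Taking $A$ to be a large constant proves the claim.
\end{proof}

\begin{proposition}\label{prop:low}
Consider either configuration in \eqref{config}, and let $0<\rho\le V$. Every algorithm with worst-case expected cost at most $c\,mN(\rho,V)$ has root-mean-square error at least $c\,\delta_*(\rho)$ on some element of $\mathcal B_m$. For full-drift algorithms, $\delta_*$ can be replaced by $\dF$.
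\end{proposition}

\begin{proof}
Use the grid of Lemma \ref{lem:energy} and write $N=N(\rho,V)$. Let $\eta\le1/(4\pi)$ be a small constant.

\emph{Step 1: the random instance.} Put $\gamma=\eta\min\{\rho^{r-1},\beta\}$ and $q=\lfloor m/2\rfloor$. For each cell, take an independent copy $(\sigma_j,H_j,(\xi_{ij})_i)$ of the triple in Lemma \ref{lem:hide}, and set
\begin{equation}\label{instance}
b_i=a_0+\eta\rho\sum_j\xi_{ij}\phi_j,\qquad\text{so that}\qquad a=a_0+\chi\sum_j\sigma_j\phi_j,
\end{equation}
where $\chi=\eta^2\min\{\rho^r,\beta\rho\}$. The bumps have disjoint supports. Hence $b_i-a_0$ and its first derivatives are $O(\eta)$, and the derivatives of $a$ of orders $2,\dots,r$ are $O(\eta^2)$. Since $K<\kappa<L$ and $v\le M/2$, the instance belongs to $\mathcal B_m$ for small $\eta$. A query $(i,x)$ with $x\in Q_j$ reveals at most $\xi_{ij}$.

\emph{Step 2: the effect of one sign.} Regard $X_T$ as a function of $W$ and of parameters $\sigma_j\in[-1,1]$. The difference $D=X-\bar X$ solves $D'=-\kappa D+\chi\sum_j\sigma_j\phi_j(X)$. Thus $|D_t|\le C\chi\le C\eta\rho\le\rho/4$ for all $t$, and
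\[
|\phi_j(X_t)-\phi_j(\bar X_t)|\lesssim\eta\,\one\{\bar X_t\in Q_j\}.
\]
Differentiating in $\sigma_j$ gives $\partial_{\sigma_j}X_T=\chi\int_0^TJ_{t,T}\,\phi_j(X_t)\dd t$, where $J$ is the propagator of the linear equation with coefficient $\nabla a(X_t)=-\kappa\,\mathrm{Id}+O(\eta)$. For small $\eta$,
\[
\|J_{t,T}-e^{-\kappa(T-t)}\mathrm{Id}\|\le e^{-\kappa(T-t)}\bigl(e^{C\eta(T-t)}-1\bigr)\lesssim\eta\,e^{-K(T-t)}.
\]
Therefore, for all values of the parameters,
\begin{equation}\label{sens}
|\partial_{\sigma_j}X_T-\chi\mu(\phi_j)|\lesssim\eta\chi\,\nu(Q_j).
\end{equation}

\emph{Step 3: what the algorithm learns.} Apply the convention stated after Lemma \ref{lem:hide} in each cell. At the outset, reveal $W$, the seed, all the $H_j$, the first $q$ entries in every cell, and all data of the cells with $H_j=0$. When the algorithm requests entry $q+1$ of a cell, reveal all data of that cell and call it \emph{opened}. Let $\mathcal O$ be the set of opened cells. Each of them has consumed at least $m/2$ queries, so $\E|\mathcal O|\le2cN$.

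Let $\mathcal G$ be the $\sigma$-field of everything revealed when the algorithm stops. Given the initial information, the cells are independent, and by (iii) the signs with $H_j=1$ are uniform. For each finite set $S$, the event $\{\mathcal O=S\}$ is determined by the initial information and the data of the cells in $S$. It follows that, given $\mathcal G$, the signs indexed by $\mathcal H=\{j\notin\mathcal O:H_j=1\}$ are independent and uniform.

\emph{Step 4: the remaining variance.} For $j\in\mathcal H$, the vector $\E[\sigma_jX_T\mid\mathcal G]$ is an average of values of $\partial_{\sigma_j}X_T$. The output $\widehat X$ is $\mathcal G$-measurable. By Bessel's inequality and \eqref{sens},
\[
\E\bigl[|X_T-\widehat X|^2\bigm|\mathcal G\bigr]\ge\sum_{j\in\mathcal H}\bigl|\E[\sigma_jX_T\mid\mathcal G]\bigr|^2
\ge\chi^2\sum_{j\in\mathcal H}\Bigl(\tfrac12|\mu(\phi_j)|^2-C\eta^2\nu(Q_j)^2\Bigr).
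\]
The coins $H_j$ are independent of $W$, and $|\mu(\phi_j)|\lesssim\nu(Q_j)$. Hence
\[
\chi^{-2}\,\E|X_T-\widehat X|^2\ge\frac14\E\sum_j|\mu(\phi_j)|^2-C\,\E\sum_{j\in\mathcal O}\nu(Q_j)^2-C\eta^2\,\E\sum_j\nu(Q_j)^2 .
\]
By H\"older's inequality and Lemma \ref{lem:occ},
\[
\E\sum_{j\in\mathcal O}\nu(Q_j)^2\le(\E|\mathcal O|)^{1/3}\Bigl(\E\sum_j\nu(Q_j)^3\Bigr)^{2/3}\lesssim\frac{c^{1/3}}N .
\]
For small $\eta$ and $c$, Lemmas \ref{lem:energy} and \ref{lem:occ} now give $\E|X_T-\widehat X|^2\gtrsim\chi^2/N\asymp\delta_*(\rho)^2$. The worst-case error is at least this average.

For full-drift algorithms, take $\gamma=\eta\rho^{r-1}$, $\xi_{ij}=\gamma\sigma_j$, $H_j=1$ and $q=0$. Each evaluation of $a$ costs $m$ and opens at most one cell. The same argument applies with $\chi=\eta^2\rho^r$.
\end{proof}

In both propositions, all derivatives of $b_i$ at a point are determined by a single entry of $\xi$, and the components are gradients when $d\ne2$. This justifies Remark \ref{rem:scope}.

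\subsection{Proofs for the cost results}

We first express $N$ in terms of the tolerance. Let $\rho\le\beta^2/V$ and $u=\beta^2/(V\rho)$. Then
\[
w:=\frac{\beta^{2r+1}}{V^{r+1}\dF(\rho)}=u^r\sqrt{g_d(u)}\ge1.
\]
Solving for $u$ gives $g_d(u)\asymp\Gamma_d(w)$; when $d=2$ we use $1+\log u\asymp1+\log w$. Thus
\begin{equation}\label{invert}
N(\rho,V)\asymp\frac{V^2}{\beta^2}\,\Gamma_d\Bigl(\frac{\beta^{2r+1}}{V^{r+1}\dF(\rho)}\Bigr),\qquad\rho\le\beta^2/V.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $V=1$. For $\beta^2\le\rho\le1$ we have $N=1/\rho$, $\dS=\beta\rho^{3/2}$ and $\dF=\rho^{r+1/2}$. Also $\delta_*=\dS$ exactly when $\rho\ge\beta^{1/(r-1)}$. At the meshes $\rho=1$, $\beta^{1/(r-1)}$ and $\beta^2$, the function $\delta_*$ takes the values $m^{-1/2}$, $m^{-1/\alpha}$ and $m^{-r-1/2}$, which are the three boundaries in \eqref{Psi}. Together with \eqref{invert}, this gives
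\begin{equation}\label{match}
mN(\rho,1)\asymp\Psi(\delta_*(\rho))\asymp\Psi^{\full}(\dF(\rho)),\qquad0<\rho\le1.
\end{equation}
Directly from \eqref{Psi}, if $A\ge1$ and $A\delta\le1$, then
\begin{equation}\label{regular}
A^{-2}\Psi(\delta)\lesssim\Psi(A\delta)\lesssim A^{-1/(r+1)}\Psi(\delta),
\end{equation}
and the same holds for $\Psi^{\full}$.

\emph{Lower bound.} Let $T=1$ and $\delta=C\eps\le1$, with $C$ large. If $\delta\ge\beta$, apply Proposition \ref{prop:mean}. Otherwise choose $\rho\le1$ with $\delta_*(\rho)=\delta$ and apply Proposition \ref{prop:low} and \eqref{match}. In both cases $\Cost_1(\eps,m)\gtrsim\Psi(\delta)\gtrsim\Psi(\eps)$.

\emph{Upper bound.} By Proposition \ref{prop:up} and \eqref{match}, for each $\delta\le1$ one of the three schemes runs with tolerance $\delta$ at cost $O(\Psi(\delta))$ on an interval of length at most one. We use (S) if $\delta\ge\beta$, and the better tabulated scheme otherwise.

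Fix $T>0$ and $\delta\le1$. Put $\delta_j=\delta e^{Kj/2}$, and let $k$ be the number of integers $1\le j\le\lceil T\rceil$ with $\delta_j\le1$. Start from the origin at time $(T-k)_+$. For $j=k,\dots,1$, use tolerance $\delta_j$ on $[(T-j)_+,T-j+1]$. The moment condition of Proposition \ref{prop:up} passes from each interval to the next.

If $k\ge T$, there is no initial error. If $k<T$, the initial error is $O(1)$ in $L^2$. By \eqref{contr} it is damped by $e^{-Kk}\lesssim\delta$, since $\delta_{k+1}>1$. The error at time $T$ is therefore at most
\[
C\delta+C\sum_{j\ge1}e^{-K(j-1)}\delta_j\lesssim\delta .
\]
By \eqref{regular}, the cost is at most $C\sum_{j\le k}\Psi(\delta_j)\lesssim\Psi(\delta)$. Taking $\delta=c\eps$ completes the proof for $\Cost$.

For $\Cost^{\full}$, repeat both arguments with $\dF$ in place of $\delta_*$, using only (TF). This covers all tolerances because $\dF(1)=1$.
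\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We have $T\ge1$ because $\eps$ is small. Take $V=\beta$. For $\rho\le\beta$ we have $\delta_*=\dF$, and $\dF(\beta)=\beta^r$. By \eqref{invert},
\begin{equation}\label{match2}
N(\rho,\beta)\asymp\Gamma_d\bigl(\beta^r/\dF(\rho)\bigr),\qquad0<\rho\le\beta.
\end{equation}
The lower bound follows from Proposition \ref{prop:low} and \eqref{match2} if $C\eps\le\beta^r$, and from Proposition \ref{prop:mean} otherwise. For $m\ge\eps^{-2}$ the upper bound is contained in Theorem \ref{thm1}. For the other cases, fix $\delta=c\eps$ and proceed in three stages.

\emph{Stage 1: locating $x_*$.} Run the algorithm from the previous proof with tolerance $\beta$, terminal time $K^{-1}\log(e/\beta)$ and an auxiliary Brownian motion. At cost $O(m)$ it returns a point $x$ with $\E|x-x_*|^2\lesssim\beta^2$. Then iterate $x\mapsto x+KL^{-2}a(x)$ until $|a(x)|\le\beta$, and call the result $\hat x$. This map contracts by the factor $(1-K^2/L^2)^{1/2}$, so the expected number of iterations is bounded.

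Let $X'$ be the solution started at $\hat x$ and driven by $W$. Since $|\hat x|\le(M+1)/K$, the assumption on $T$ and \eqref{contr} give $|X_T-X'_T|\le\eps/2$. It remains to approximate $X_T'$. Put $\delta_j=\delta e^{Kj/2}$, and let $k$ be the number of integers $1\le j\le\lceil T\rceil$ with $\delta_j\le\beta^r$.

\emph{Stage 2: the interval $[0,(T-k)_+]$.} Let $P$ be the interpolant of $a$ on a single cell of side $\beta$ containing $\hat x$, regarded as a polynomial on $\R^d$. It costs $O(m)$. Comparison with the Taylor polynomial at $\hat x$ gives
\begin{equation}\label{poly}
|P(x)-a(x)|\lesssim\beta^r\bigl(1+|x-\hat x|/\beta\bigr)^{rd}.
\end{equation}
Let $\check a(x)$ be the projection of $P(x)$ onto the known closed convex set
\[
\bigl\{z:\ |z-a(\hat x)|\le L|x-\hat x|,\ \ \langle z-a(\hat x),x-\hat x\rangle\le-K|x-\hat x|^2\bigr\}.
\]
This set contains $a(x)$, so $\check a$ also satisfies \eqref{poly}. Run \eqref{euler} from $\hat x$ with $\check a$ in place of $\hat b_n$ and with $h\le\min\{\delta,h_0\}$. No further queries are needed.

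By construction, $|x+h\check a(x)-\hat x|\le(1-Kh/2)|x-\hat x|+h\beta$. Hence, for each integer $p\ge1$, the variables $Z_n=(Y_n-\hat x)/\beta$ satisfy
\[
\E|Z_{n+1}|^{2p}\le(1-Kh/4)\,\E|Z_n|^{2p}+C_ph,
\]
and all their moments are bounded uniformly in $n$. The same holds for the EM scheme $(\theta_n)$ started at $\hat x$. The map $x\mapsto x+ha(x)$ contracts by the factor $1-Kh/2$, so
\[
\|Y_n-\theta_n\|_{L^2}\le\frac2K\sup_l\|(\check a-a)(Y_l)\|_{L^2}\lesssim\beta^r .
\]
Applying Lemma \ref{lem:em} on consecutive groups of $\lfloor1/h\rfloor$ steps and summing with \eqref{contr} gives $\|\theta_n-X'_{t_n}\|_{L^2}\lesssim h$. This stage thus ends with error $O(\beta^r+\delta)$, at a point satisfying the moment condition of Proposition \ref{prop:up}. If $k\ge T$ the stage is empty, and $\hat x$ itself satisfies that condition.

\emph{Stage 3: the last $k$ intervals.} For $j=k,\dots,1$, run (TF) with tolerance $\delta_j$ on $[(T-j)_+,T-j+1]$. If $k<T$, then $\delta_{k+1}>\beta^r$, and so $e^{-Kk}\beta^r\lesssim\delta$. As in the previous proof, the final error is $O(\delta)$, which is at most $\eps/2$ for small $c$. If $k=0$ this stage is free. Otherwise, by \eqref{match2}, it costs at most
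\[
Cm\sum_{j\le k}\Gamma_d(\beta^r/\delta_j)\lesssim m\,\Gamma_d(\beta^r/\delta).
\]
Adding the $O(m)$ cost of the first two stages proves the theorem.
\end{proof}

\begin{remark}
The algorithms above do not need the entire Brownian path. They use its increments on a deterministic time grid, whose size is at most a constant times the stated cost plus $(1+T)/\eps$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Arj} Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686, 2017.
\bibitem{Baker} J. Baker, P. Fearnhead, E. B. Fox and C. Nemeth. Control variates for stochastic gradient MCMC. \emph{Stat. Comput.} 29, 2019.
\bibitem{Bak} N. S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{J. Complexity} 31, 2015. Russian original, 1959.
\bibitem{CLW} Y. Cao, J. Lu and L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. arXiv:2003.09906, 2020.
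\bibitem{CBL} N. S. Chatterji, P. L. Bartlett and P. M. Long. Oracle lower bounds for stochastic gradient sampling algorithms. arXiv:2002.00291, 2020.
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
\bibitem{CC} J. M. C. Clark and R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In \emph{Stochastic Differential Systems: Filtering and Control}, Springer, 1980.
\bibitem{CMPS} P. R. Conrad, Y. M. Marzouk, N. S. Pillai and A. Smith. Accelerating asymptotically exact MCMC for computationally intensive models via local approximations. \emph{J. Amer. Statist. Assoc.} 111, 2016.
\bibitem{Dubey} A. Dubey, S. J. Reddi, S. A. Williamson, B. P\'oczos, A. J. Smola and E. P. Xing. Variance reduction in stochastic gradient Langevin dynamics. In \emph{Advances in Neural Information Processing Systems} 29, 2016.
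\bibitem{DE} A. Dvoretzky and P. Erd\H{o}s. Some problems on random walk in space. In \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, 1951.
\bibitem{HM} S. Heinrich and B. Milla. The randomized complexity of initial value problems. \emph{J. Complexity} 24, 2008.
\bibitem{HHH} Z. Hu, F. Huang and H. Huang. Optimal underdamped Langevin MCMC method. In \emph{Advances in Neural Information Processing Systems} 34, 2021.
\bibitem{Kac} B. Kacewicz. Almost optimal solution of initial-value problems by randomized and quantum algorithms. \emph{J. Complexity} 22, 2006.
\bibitem{MNSWZ} M. B. Majka, T. Nagapetyan, \L. Szpruch, Y. Wu and D. Zhuang. On the computational cost of Stochastic Gradient Langevin Dynamics. arXiv:2609.17750, 2026.
\bibitem{truecost} T. Nagapetyan, A. B. Duncan, L. Hasenclever, S. J. Vollmer, \L. Szpruch and K. Zygalakis. The true cost of stochastic gradient Langevin dynamics. arXiv:1706.02692, 2017.
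\bibitem{OW} W. Ou and X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.
\bibitem{PW} D. Paulin and P. A. Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651, 2026.
\bibitem{PSZ} N. Pillai, A. Smith and A. Zaman. No free lunch for stochastic gradient Langevin dynamics. arXiv:2412.01952, 2024.
\bibitem{Pope} S. B. Pope. Computationally efficient implementation of combustion chemistry using in situ adaptive tabulation. \emph{Combust. Theory Model.} 1, 1997.
\bibitem{PS} P. Przyby{\l}owicz and M. Sobieraj. On the randomized Euler scheme for SDEs with integral-form drift. arXiv:2405.20481, 2024.
\bibitem{WT} M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. In \emph{Proceedings of the 28th International Conference on Machine Learning}, 2011.
\end{thebibliography}

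\appendix

\section{Proofs in Section \ref{sec:exact}}\label{app}

By Gronwall's inequality, $\sup_{t\le1}|X^y_t-y|\le e^L(|a(y)|+\beta\sup_{t\le1}|W_t|)$. Hence
\begin{equation}\label{Vstar}
V^*:=\beta+\sup_{t\le1}|a(X_t^y)|\quad\text{satisfies}\quad V^*\ge V_y,\qquad\E(V^*)^2\lesssim V_y^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:return}]
Write $V=V_y$ and $u=\beta^2/(V\rho)$, and put
\[
\tau=\min\Bigl\{1,\max\Bigl\{\frac\rho V,\frac{\beta^2}{V^2}\Bigr\}\Bigr\},\qquad G(t)=\min\Bigl\{1,\Bigl(\frac{\rho}{\beta\sqrt t}\Bigr)^d\Bigr\}.
\]
If $u\le1$, then $\tau=\min\{1,\rho/V\}$ and $G=1$ on $(0,\tau]$. If $u>1$, then $\tau=\beta^2/V^2$ and
\[
\int_0^\tau G(t)\dd t=\frac{\rho^2}{\beta^2}\Bigl(1+\int_1^{u^2}s^{-d/2}\dd s\Bigr)\asymp\frac{\rho^2u^2}{\beta^2g_d(u)}.
\]
In both cases
\begin{equation}\label{green}
\int_0^\tau G(t)\dd t\asymp\frac1{N(\rho,V)}.
\end{equation}

\emph{Lower bound.} Let $t\le c_1\tau$, where $c_1\le18^{-2}$ and $e^{Lc_1}\le3/2$. On $[0,t]$ write $W_s=R_s+(s/t)W_t$, where the bridge $R$ is independent of $W_t$. For $z\in\R^d$, let $y+\Phi(z)$ be the solution at time $t$ when $\beta W_s$ is replaced by $\beta R_s+sz/t$. Thus $X_t^y-y=\Phi(\beta W_t)$.

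By Gronwall's inequality, $z\mapsto\Phi(z)-z$ has Lipschitz constant at most $e^{Lt}-1\le1/2$, and $|\Phi(0)|\le\frac32(tV+\beta\sup|R|)$. So $\Phi$ has a unique zero $z_0$, which depends only on $R$, and
\[
|z_0|\le2|\Phi(0)|,\qquad|\Phi(z)|\le\tfrac32|z-z_0|.
\]
The choice of $t$ gives $tV\le\max\{\rho,\beta\sqrt t\}/18$. The event $\sup|R|\le\sqrt t/18$ has a positive probability that does not depend on $t$, and on it $|z_0|\le\max\{\rho,\beta\sqrt t\}/3$. Consequently
\[
\P(|X_t^y-y|\le\rho)\ge\P(|\beta W_t-z_0|\le2\rho/3)\gtrsim G(t).
\]
Since $G$ is non-increasing, $\int_0^{c_1\tau}G\ge c_1\int_0^\tau G$, and \eqref{green} concludes.

\emph{Upper bound for $a=a_0$.} For $t\le1$, the vector $X_t^y-y$ is an isotropic Gaussian with variance of order $\beta^2t$, and its mean has length at least $e^{-\kappa}t|a_0(y)|$. Thus $\P(|X_t^y-y|\le\rho)\lesssim G(t)$.

Suppose that $C_2\tau\le t\le1$, with $C_2$ a large constant. Then $V\ge2\beta$, so the mean has length at least $e^{-\kappa}tV/2\ge2\rho$. The bound then gains a factor $e^{-ctV^2/\beta^2}\le e^{-ct/\tau}$. Hence $\P(|X_t^y-y|\le\rho)\lesssim G(t)e^{-ct/\tau}$ for all $t\le1$. Integrate, using the monotonicity of $G$ and \eqref{green}.
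\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:range}]
Let $\tau_j$ be the hitting time of the closure of the cell $Q_j$, and let $Q_j^+$ be the closed $\rho$-neighbourhood of that cell. Apply Lemma \ref{lem:return} at time $\tau_j$, using the strong Markov property and the monotonicity of $N$ in $V$. This gives
\[
\P(\tau_j\le1)\lesssim\E\Bigl[N(\rho,V^*)\int_0^{2}\one\{X^y_t\in Q_j^+\}\dd t\Bigr].
\]
Each point belongs to at most $4^d$ of the sets $Q_j^+$. Summing over $j$ and using \eqref{Nprop} and \eqref{Vstar}, we obtain $\sum_j\P(\tau_j\le1)\lesssim\E N(\rho,V^*)\lesssim N(\rho,V_y)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:em}]
Write $X=X^y$ and $t^+=h\lceil t/h\rceil$. Integration by parts on each step gives
\[
X_{nh}-\theta_n=h\sum_{l<n}\bigl(a(X_{lh})-a(\theta_l)\bigr)+\int_0^{nh}(t^+-t)\dd\bigl(a(X_t)\bigr).
\]
By It\^o's formula, $a(X_t)$ has drift $(\nabla a\,a+\frac{\beta^2}2\Delta a)(X_t)$ and diffusion coefficient $\beta\nabla a(X_t)$. By \eqref{Vstar} and Assumption \ref{a2}, the last integral is $O(hV_y)$ in $L^2$. The discrete Gronwall inequality finishes the proof.
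\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:occ}]
Here $V_x=\beta+|a_0(x)|$. If $x$ and $x'$ lie in the same cell, then $V_{x'}\lesssim\max\{V_x,\rho\}$. Since $N(\rho,V')=1$ for $\beta\le V'\le\rho$, it follows from \eqref{Nprop} that $N(\rho,V_x)\asymp N(\rho,V_{x'})$. Let $N_j$ be this quantity at the centre of $Q_j$. By Lemma \ref{lem:return} with radius $\sqrt d\rho$, the reference process started anywhere in $Q_j$ spends expected time at most $C/N_j$ in $Q_j$ during one unit of time.

Let $I\subset[0,T]$ be an interval of length at most one, and put $\ell_j=\int_I\one\{\bar X_t\in Q_j\}\dd t$. Write $\ell_j^p$ as $p!$ times an integral over ordered times. The Markov property gives $\E\ell_j^p\lesssim N_j^{1-p}\,\E\ell_j$, and so
\begin{equation}\label{kac}
\E\sum_j\ell_j^p\lesssim\int_I\E\bigl[N(\rho,V_{\bar X_t})^{1-p}\bigr]\dd t .
\end{equation}
If $V=\beta$, the right-hand side is at most $N(\rho,V)^{1-p}$, because $V_x\ge\beta$.

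In the other configuration, $t\le1$ and $a_0(\bar X_t)$ has mean $ve^{-\kappa t}\mathbf e$ and variance $O(\beta^2)$. Chebyshev's inequality and $V_x\ge\beta$ give $\E V_{\bar X_t}^{-2}\lesssim1$. Also $N(\rho,1)\le\max\{1,1/V_x\}N(\rho,V_x)$ by \eqref{Nprop}. So the right-hand side of \eqref{kac} is again $O(N(\rho,V)^{1-p})$. The first assertion follows by Minkowski's inequality, on summing over unit intervals with their geometrically decreasing weights.

For the second assertion, the Markov property and Lemma \ref{lem:return} give
\[
\E\,(\mu\otimes\mu)\{|x-y|\le\rho\}\gtrsim\int_{T-1}^{T-1/2}\E\bigl[N(\rho,V_{\bar X_t})^{-1}\bigr]\dd t .
\]
In both configurations $\E V_{\bar X_t}\lesssim V$, so $\E N(\rho,V_{\bar X_t})\lesssim N(\rho,V)$ by \eqref{Nprop}. Jensen's inequality completes the proof.
\end{proof}

\end{document}
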